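# Multiscale Greedy Learning: Minimax Regret for Non-monotone Stochastic Submodular Maximization Under Full-bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained combinatorial bandits with $n$ arms, horizon $T$, full-bandit feedback, and rewards in $[0,1]$ whose mean is a possibly non-monotone submodular function. The best known worst-case bound on the $\frac12$-regret is $\tilde{\mathcal O}(nT^{2/3})$. We propose Multiscale Greedy Learning (MGL) and prove that its $\frac12$-regret is $\mathcal O(n\sqrt T\log^2T)$. A variant has $\frac12$-regret $\mathcal O(n^{5/2}\log^4n)$ for every horizon. We also prove a lower bound that holds for all algorithms. Together, these results show that the minimax $\frac12$-regret is $\min\{T,\ n\sqrt T,\ n^{5/2}\}$, up to factors polylogarithmic in $n$.

## 1 Introduction

In a combinatorial multi-armed bandit problem, an agent repeatedly selects a subset of a ground set $\Omega$ of arms. Under *full-bandit feedback*, it observes one noisy reward for the whole subset. In applications such as data summarization and revenue maximization, the mean reward has diminishing returns, and adding an arm may lower it.

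**Definition 1.** A stochastic reward is *submodular in expectation* if its mean $f:2^\Omega\to\mathbb R$ satisfies $f(A\cup\{i\})-f(A)\ge f(B\cup\{i\})-f(B)$ whenever $A\subseteq B\subseteq\Omega$ and $i\notin B$.

No constant approximation ratio above $\frac12$ is attainable for such functions with polynomially many queries (Feige et al., 2011). The usual benchmark is therefore half of the optimal value. Fourati et al. (2023) proved that their RGL algorithm has $\frac12$-regret $\mathcal O(nT^{2/3}\log^{1/3}T)$. They left open both improving this rate and proving a lower bound. We settle both questions up to logarithmic factors.

**Contributions:**

**i.** We propose MGL and prove that its expected $\frac12$-regret is $\mathcal O(n\sqrt T\log^2T)$ (Theorem 1).

**ii.** We show that exploring twice and keeping the better result gives the approximation ratio $\frac12+\Omega(n^{-1/2})$ on every instance. This yields an expected $\frac12$-regret of $\mathcal O(n^{5/2}\log^4n)$, with no dependence on $T$ (Theorem 2).

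**iii.** We prove that every algorithm, efficient or not, has worst-case expected $\frac12$-regret $\Omega(\min\{T,\ n\sqrt T,\ n^{5/2}/\sqrt{\log n}\})$ (Theorem 3).

**Related Work:** The closest result is that of Zhou et al. (2025), who allow sub-Gaussian noise and obtain $\mathcal O(\min\{H_f\log(nT),\ nT^{2/3}\log^{1/3}(nT)\})$. They offset estimation errors with slack in the $\frac12$ guarantee, an idea we also use. Their hardness parameter $H_f$ diverges when the two marginal gains of an arm approach a tie, so their worst-case rate remains $T^{2/3}$. The slack we find is present on every instance.

For adversarial rewards with full information, Roughgarden and Wang (2018) obtain $\frac12$-regret $\mathcal O(n\sqrt T)$, and Harvey et al. (2020) obtain $\mathcal O(\sqrt{nT})$. With bandit feedback, Niazadeh et al. (2021) obtain $\tilde{\mathcal O}(nT^{2/3})$. For *monotone* functions under a cardinality constraint, Nikolaou and Terzi (2026) recently obtained $(1-1/e)$-regret of order $\sqrt T$, and Tajdini et al. (2024) proved lower bounds against a greedy benchmark. Neither result covers the present problem.

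Our potential function is that of the offline double greedy algorithm (Buchbinder et al., 2015). Continuous versions that move all coordinates together are due to Ene et al. (2018) and Chen et al. (2019), and decreasing thresholds appear in Badanidiyuru and Vondrák (2014). Li et al. (2020) beat the ratio $\frac12$ on instances where a uniformly random set performs poorly. They also perturb the hard instance of Feige et al. (2011) by a small function on which a random set earns a quarter of the optimum. Our lower bound is a statistical analysis of an instance of that type.

## 2 Problem Statement

Let $\Omega=\{1,\dots,n\}$ with $n\ge2$. In round $t$, the agent plays $S_t\subseteq\Omega$ and observes a reward $r_t\in[0,1]$. Given the past and $S_t$, the law of $r_t$ depends only on $S_t$ and has mean $f(S_t)$, where $f$ is submodular. Let $OPT$ maximize $f$, and write $v=f(OPT)$. The expected $\frac12$-regret is
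$$R(T)=\frac{Tv}{2}-\sum_{t=1}^T\mathbb E[f(S_t)].$$
This is the model and the criterion of Fourati et al. (2023). We assume $v>0$, since otherwise $R(T)=0$. All implicit constants are absolute.

For $z\in[0,1]^n$, the notation $S\sim z$ means that $S$ contains each arm $i$ independently with probability $z_i$. The multilinear extension $F(z)=\mathbb E_{S\sim z}f(S)$ takes values in $[0,v]$, and
$$\partial_iF(z)=\mathbb E_{S\sim z}\big[f(S\cup\{i\})-f(S\setminus\{i\})\big].$$
Thus $|\partial_iF|\le v$, and $\partial_iF(z)$ does not depend on $z_i$. By submodularity, it is nonincreasing in every other coordinate.

## 3 Proposed MGL Algorithm

The exploration routine, Shrink, maintains a box $[x,y]\subseteq[0,1]^n$. It estimates the gains from raising $x_i$ and from lowering $y_i$ for all arms at once, using the weights
$$\phi_i(S,z)=\frac{\mathbf 1\{i\in S\}-z_i}{z_i(1-z_i)}.$$

Two features remove the $T^{2/3}$ cost. First, large gains are handled before small ones. By the time the agent needs precision $\theta$, every point of the box has regret of order at most $n\theta$, apart from a small accumulated error. Second, when the two gains of an arm are comparable, its expected movement is linear in their estimates. Estimation errors then cancel in expectation, so constant relative precision suffices.

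Shrink takes a scale $\nu\in(0,1]$, intended as an upper bound on $v$, and a number of phases $J\ge1$. It uses the parameters
$$K=2^{J+7},\quad \lambda=\nu2^{-J-12},\quad \rho=\frac1{nK^2},\quad L=\log\frac2\rho,\quad \theta_j=\nu2^{-j-4},\quad \delta_j=2^{j-J-8}.$$
Note that $\delta_j\theta_j=\lambda$ and $\theta_j\ge\theta_J=256\lambda$.

**Algorithm 1: Shrink$(\nu,J)$**

Set $x\leftarrow\mathbf 0$ and $y\leftarrow\mathbf 1$. For each phase $j=1,\dots,J$, set $\theta\leftarrow\theta_j$, $\delta\leftarrow\delta_j$ and $A\leftarrow\Omega$, and perform the following *step* for $k=1,\dots,1/(2\delta)$.

1. *Width test.* Delete from $A$ every $i$ with $y_i-x_i<130\delta$.
2. *Trim.* For $i\in A$, set $x_i\leftarrow x_i+\delta$ and $y_i\leftarrow y_i-\delta$.
3. *Estimate.* Let $m=\lceil5\nu L/(k\delta\theta^2)\rceil$. Play $m$ independent sets $S\sim x$ and $m$ independent sets $S\sim y$. For $i\in A$, let $\bar a_i$ be the average of $r\,\phi_i(S,x)$ over the first batch. Let $\bar b_i$ be the average of $-r\,\phi_i(S,y)$ over the second.
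4. *Decide.* For $i\in A$, let $\alpha_i$ and $\beta_i$ be $\bar a_i/\theta$ and $\bar b_i/\theta$ clipped to $[2,33]$. Toss an independent three-sided coin:
   - with probability $\delta(\alpha_i-1)/(y_i-x_i)$, *raise*: $x_i\leftarrow y_i$;
   - with probability $\delta(\beta_i-1)/(y_i-x_i)$, *lower*: $y_i\leftarrow x_i$;
   - otherwise, do nothing.
5. *Gain test.* Delete from $A$ every $i$ with $\max(\bar a_i,\bar b_i)<15\theta$.

After the last phase, return $x$.

The coin is well defined because $y_i-x_i\ge128\delta$ after trimming. There are fewer than $K$ steps in total. Sets are played even when $A$ is empty, so the schedule is deterministic given $\nu$ and $J$.

**Algorithm 2: MGL**

Compute $z\leftarrow\text{Shrink}(1,\lceil\log_2(\sqrt T/\log T)\rceil)$. In every remaining round, play a fresh $S\sim z$.

The second variant does not need the horizon. Throughout, let $\gamma=2^{-28}/\sqrt n$.

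**Algorithm 3: MGL2**

1. Let $h=\lceil4/\gamma\rceil$. Play uniformly random sets, declaring round $t$ a success with probability $r_t$. Stop at the round $\tau$ of the $h$-th success, and set $\nu=\min\{1,8h/\tau\}$.
2. Let $J$ be the least positive integer with $192\,nJ2^{-J}\le\gamma$. Run Shrink$(\nu,J)$ twice independently, obtaining $z^1$ and $z^2$.
3. Play $\lceil32/(\gamma^2\nu)\rceil$ independent sets from each of $z^1$ and $z^2$. Let $z$ be the point with the larger average reward.
4. In every remaining round, play a fresh $S\sim z$.

Both algorithms stop when the horizon is reached. They use $\mathcal O(n)$ storage and $\mathcal O(n)$ time per round.

## 4 Regret Analysis

We first prove two deterministic lemmas about boxes. We then analyze one run of Shrink, and finally derive the two upper bounds.

For a box $B=[x,y]$, define
$$w_i=y_i-x_i,\quad a_i=\partial_iF(x),\quad b_i=-\partial_iF(y),\quad s_i=a_i+b_i,\quad \mu_i=\max(a_i,b_i).$$
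Let $o$ be the corner of $B$ with $o_i=y_i$ for $i\in OPT$ and $o_i=x_i$ otherwise. Set
$$\Psi(B)=\frac{F(x)+F(y)}2+F(o),\qquad G(B)=\sum_iw_i\mu_i.$$
Always $\Psi(B)\le2v$. For the initial box, $F(o)=v$ and $\Psi\ge v$.

**Lemma 1.** *The quantities $w_i,a_i,b_i,s_i,\mu_i$ do not increase when the box shrinks. For all $z,z'\in B$,*
$$-b_i\le\partial_iF(z)\le a_i,\qquad |F(z)-F(z')|\le G(B),\qquad F(z)\ge\tfrac12\Psi(B)-G(B).$$
*In particular, $s_i\ge0$ and $|a_i|,|b_i|\le\mu_i\le v$.*

*Proof.* The monotonicity claims and the first inequality hold because $\partial_iF$ is nonincreasing. Hence $|\partial_iF|\le\mu_i$ on $B$, and integrating from $z$ to $z'$ gives the second inequality. The third follows because $\frac12\Psi(B)$ is a convex combination of values of $F$ on $B$. ∎

Next, define
$$c_i=\frac{a_i}2-b_i\mathbf 1\{i\notin OPT\},\qquad d_i=\frac{b_i}2-a_i\mathbf 1\{i\in OPT\}.$$
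These satisfy
$$c_ia_i+d_ib_i=\tfrac12(a_i-b_i)^2,\qquad \tfrac16\mu_i\le\max(|c_i|,|d_i|)\le\tfrac32\mu_i.\tag{1}$$
For the lower bound, observe that $a_i=2c_i$ and $b_i=4c_i+2d_i$ when $i\in OPT$. The other case is symmetric.

**Lemma 2.** *Let $B^-\supseteq B\supseteq B^+$ be boxes, with superscripts indicating the box to which a quantity belongs. Put $p=x^+-x^-$, $q=y^--y^+$ and $\Lambda=\sum_i(p_i+q_i)(s_i^--s_i^+)\ge0$. Then*
$$\Psi(B^+)-\Psi(B^-)\ge\sum_i(c_ip_i+d_iq_i)-\Lambda,\tag{2}$$
$$F(o^+)-F(o^-)\ge-\sum_i\mu_i(p_i+q_i)-\Lambda.\tag{3}$$

*Proof.* Integrating along segments and using the monotonicity of $\nabla F$ gives
$$F(x^+)-F(x^-)\ge\sum_ip_ia_i^+,\qquad F(y^+)-F(y^-)\ge\sum_iq_ib_i^+,$$
$$F(o^+)-F(o^-)\ge-\sum_{i\notin OPT}p_ib_i^--\sum_{i\in OPT}q_ia_i^-.$$
The four differences $a_i^--a_i$, $a_i-a_i^+$, $b_i^--b_i$ and $b_i-b_i^+$ are nonnegative and sum to $s_i^--s_i^+$. So replacing $a_i^\pm,b_i^\pm$ by $a_i,b_i$ changes the total coefficient of $p_i$, and that of $q_i$, by at most $s_i^--s_i^+$. Both claims follow. ∎

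From here through Corollary 2, we consider complete runs of Shrink$(\nu,J)$ with $v\le\nu\le1$.

Number the steps $\ell=1,2,\dots$ across phases. An arm is *active* in a step if it belongs to $A$ after the width test. Let $B_{\ell-1}$ and $B_\ell$ be the boxes before and after step $\ell$. Within a step, the symbols $w_i,a_i,b_i,\mu_i,c_i,d_i$ refer to the box just after trimming.

Let $\mathcal F_{\ell-1}$ be the history before step $\ell$. It determines the active arms and the trimmed box. Let $\mathcal G_\ell$ also include the plays and rewards of step $\ell$, but not its coins.

A step is *accurate* if $|\bar a_i-a_i|\le\theta$ and $|\bar b_i-b_i|\le\theta$ for every active $i$. The *clean event* $\mathcal E$ is that all steps are accurate.

**Lemma 3.** *Given $\mathcal F_{\ell-1}$, each estimate $\bar a_i,\bar b_i$ of an active arm is unbiased and has variance at most $\theta^2$. Its error exceeds $\theta$ with probability at most $\rho$. Consequently, $v\,\mathbb P(\bar{\mathcal E})\le64\lambda$.*

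The proof is in Appendix A.

Call a step *live* if all earlier steps were accurate. Whether step $\ell$ is live is determined by $\mathcal F_{\ell-1}$. For the analysis, we freeze the sequence $B_\ell$ after the first inaccurate step has been completed, and regard later steps as having no active arms. The frozen sequence agrees with the actual one throughout every live step.

**Lemma 4.** *In a live step $\ell$ of phase $j$, every active arm satisfies $\mu_i(B_{\ell-1})\le32\theta_j$. Moreover, $G(B_{\ell-1})\le32n\theta_j$.*

*Proof.* Call an arm *narrow* once it has failed a width test. A narrow arm is never active again, since its width cannot increase and $\delta_j$ increases with $j$.

We claim that, while all steps are accurate, every arm that is not narrow at the start of phase $j$ has $\mu_i\le32\theta_j$. For $j=1$, this holds because $32\theta_1=\nu\ge v$. Every arm is deleted during phase $j$, since an arm that survives until the last step has width at most $2\delta_j$. An arm that is still not narrow was therefore deleted by the gain test, and so has $\mu_i<16\theta_j=32\theta_{j+1}$. With Lemma 1, this proves the claim and the first assertion.

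An arm that first became narrow in phase $j'\le j$ satisfies
$$w_i\mu_i\le130\delta_{j'}\cdot32\theta_{j'}=4160\lambda\le32\theta_j.$$
Every other arm satisfies $w_i\mu_i\le\mu_i\le32\theta_j$. Summing over the arms proves the second assertion. ∎

We apply Lemma 2 to $B_{\ell-1}$, the trimmed box, and $B_\ell$, and write $\Lambda_\ell$ for the error term. Inactive arms have $p_i=q_i=0$. For an active arm, $p_i=\delta+w_i\mathbf 1\{\text{raise}\}$ and $q_i=\delta+w_i\mathbf 1\{\text{lower}\}$, so
$$\mathbb E[p_i\mid\mathcal G_\ell]=\delta\alpha_i,\qquad\mathbb E[q_i\mid\mathcal G_\ell]=\delta\beta_i.\tag{4}$$
Let $Z_{\ell i}=c_ip_i+d_iq_i$ and $\bar Z_{\ell i}=\mathbb E[Z_{\ell i}\mid\mathcal F_{\ell-1}]$. Define
$$M_\ell=\sum_{\ell'\le\ell}\sum_i(Z_{\ell'i}-\bar Z_{\ell'i}),\qquad D=\sum_\ell\Lambda_\ell+\sum_{\ell,i}\max(-\bar Z_{\ell i},0).$$
Then $M_\ell$ is a mean-zero martingale, and $D\ge0$.

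**Lemma 5.** *For every $\ell$, we have $\Psi(B_\ell)\ge v+M_\ell-D$. Moreover, $\mathbb E[D]\le13728\,nJ\lambda$.*

*Proof.* The first claim follows by summing (2).

We first bound $\sum_\ell\Lambda_\ell$. By multilinearity, $s_i(B_\ell)$ does not depend on the coin of arm $i$ in step $\ell$. It is therefore independent of $p_i+q_i$ given $\mathcal G_\ell$. By (4),
$$\mathbb E\Big[\sum_\ell\Lambda_\ell\Big]\le\mathbb E\Big[\sum_\ell\sum_{i\text{ active}}66\,\delta\,\big(s_i(B_{\ell-1})-s_i(B_\ell)\big)\Big].$$
Within a phase, the steps in which $i$ is active are consecutive. The differences thus telescope to at most $64\theta$, by Lemmas 1 and 4. Hence the right side is at most $4224\,nJ\lambda$.

Now fix an active arm in a live step. By (1), (4) and Lemma 4, we have $|c_i|,|d_i|\le48\theta$ and
$$\bar Z_{\ell i}=\delta\,\mathbb E[c_i\alpha_i+d_i\beta_i\mid\mathcal F_{\ell-1}],\qquad \delta\,|c_i\alpha_i+d_i\beta_i|\le3168\lambda.\tag{5}$$
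We distinguish four cases, each determined by $\mathcal F_{\ell-1}$.

**Case 1** ($\mu_i<14\theta$): If the step is accurate, the gain test deletes $i$. If it is not, no later step is live. So this case occurs at most once per arm and phase. By (5), it contributes at most $3168\,nJ\lambda$ to $D$ in total.

**Case 2** ($\mu_i\ge14\theta$ and $a_i,b_i\ge3\theta$): Since $a_i/\theta\in[3,32]$, we have
$$\Big|\alpha_i-\frac{\bar a_i}\theta\Big|\le\frac{|\bar a_i-a_i|}{\theta}\,\mathbf 1\{|\bar a_i-a_i|>\theta\}.$$
Lemma 3 and the Cauchy–Schwarz inequality give $|\mathbb E[\alpha_i\mid\mathcal F_{\ell-1}]-a_i/\theta|\le\sqrt\rho$. The same holds for $\beta_i$ and $b_i/\theta$. By (1),
$$\bar Z_{\ell i}\ge\frac{\delta}{2\theta}(a_i-b_i)^2-96\lambda\sqrt\rho\ge-96\lambda\sqrt\rho.$$

**Case 3** ($a_i\ge14\theta$ and $b_i<3\theta$): With conditional probability at least $1-2\rho$, we have $\alpha_i\ge13$ and $\beta_i\le4$. Suppose this holds. If $i\in OPT$, then $b_i\ge-a_i$ gives
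$$c_i\alpha_i+d_i\beta_i\ge\tfrac12a_i(\alpha_i-3\beta_i)\ge0.$$
If $i\notin OPT$, then
$$c_i\alpha_i+d_i\beta_i=\tfrac12\alpha_ia_i-(\alpha_i-\tfrac12\beta_i)b_i\ge\alpha_i(\tfrac12a_i-3\theta)\ge0.$$
By (5), $\bar Z_{\ell i}\ge-6336\lambda\rho$.

**Case 4** ($b_i\ge14\theta$ and $a_i<3\theta$): This is Case 3 after exchanging $(a_i,\alpha_i,c_i)$ with $(b_i,\beta_i,d_i)$ and $OPT$ with its complement.

There are at most $nK$ pairs $(\ell,i)$, and $\rho\le\sqrt\rho\le1/K$. So Cases 2–4 contribute at most $6336\,n\lambda$. Adding the three contributions completes the proof. ∎

Let $M$ be the final value of the martingale, and let $o^{\rm end}$ be the corner $o$ of the final frozen box. Put
$$\mathrm{err}=6nJ2^{-J}\nu,\qquad D'=D+32n\theta_J+v\mathbf 1_{\bar{\mathcal E}}.$$
Lemmas 3 and 5 give $\mathbb E[D']\le(13728+8192+64)\,nJ\lambda\le\mathrm{err}$.

**Corollary 1.** *The output $z$ of Shrink satisfies*
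$$F(z)\ge\frac{v+M}2-D',\qquad F(z)\ge F(o^{\rm end})-D'.\tag{6}$$
*In particular, $\mathbb E[F(z)]\ge v/2-\mathrm{err}$. The run lasts $N=\mathcal O(4^JL/\nu)$ rounds. Its expected $\frac12$-regret over any fixed initial segment is $\mathcal O(nJ^2L2^J)$.*

*Proof.* On $\mathcal E$, the point $z$ lies in the final box, and (6) follows from Lemmas 1, 4 and 5. On $\bar{\mathcal E}$, both right sides are nonpositive, because $v+M-D\le2v$ by Lemma 5 and $F\le v$.

Each batch size is the ceiling of a number greater than one. So the length of phase $j$ is
$$N_j\le\sum_{k=1}^{2^{J-j+7}}\frac{20\nu L}{k\delta_j\theta_j^2}\le\frac{20\nu L\,(J-j+8)}{\lambda\theta_j}.$$
Since $\theta_j=\lambda2^{J-j+8}$ and $\nu/\lambda=2^{J+12}$, summing gives
$$N=\mathcal O(4^JL/\nu),\qquad\sum_jN_j\theta_j=\mathcal O(J^2L2^J).$$

Consider a round in step $\ell$ of phase $j$, and let $z'$ be the point from which its set is drawn. If the step is live, then $z'\in B_{\ell-1}$. Otherwise $\bar{\mathcal E}$ occurs. In both cases, Lemmas 1 and 4 and the bound $F\ge0$ give
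$$F(z')\ge\tfrac12\Psi(B_{\ell-1})-32n\theta_j-v\mathbf 1_{\bar{\mathcal E}}.$$
By Lemma 5, the expected $\frac12$-regret of this round is at most $32n\theta_j+\mathrm{err}$. These bounds are nonnegative, and their sum over the whole run is $\mathcal O(nJ^2L2^J)$. ∎

Corollary 1 suffices for the $\sqrt T$ rate. To remove the dependence on $T$, we show that the coins create fluctuations of order at least $v/\sqrt n$, unless the output is already far better than $v/2$.

**Lemma 6.** *Let $\kappa=1/532$. At least one of the following holds:*
$$\mathbb E[F(o^{\rm end})]\ge\tfrac34v-\mathrm{err},\qquad\text{or}\qquad\mathbb E|M|\ge\frac{\kappa^2v}{36\sqrt n}.$$

*Proof.* Refine the filtration so that each step first reveals its plays and rewards, and then reveals its coins one at a time. Index the coins chronologically by $e=(\ell,i)$.

For an active arm, *mark* the outcome "raise" if $|c_i|\ge|d_i|$, and the outcome "lower" otherwise. Define
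$$Y_e=\mu_iw_i\mathbf 1\{\text{the marked outcome occurs}\},\qquad H_e=\mu_i(p_i+q_i).$$
For inactive arms, set $Y_e=H_e=0$. Let $Y=\sum_eY_e$, and note that $0\le Y_e\le v$.

The marked outcome has probability at least $\delta/w_i$. Writing $\mathbb E_e$ for expectation given the history before coin $e$, we obtain from (4) that
$$\mathbb E_e[H_e]\le66\,\mathbb E_e[Y_e].\tag{7}$$

**Case 1** ($\mathbb P(Y>\kappa v)\le\kappa$): Let $e^*$ be the first index at which the partial sum of the $Y_e$ exceeds $\kappa v$, or the last index if there is none. Then
$$\sum_{e\le e^*}Y_e\le\kappa v+v\mathbf 1\{Y>\kappa v\}.$$
The event $\{e\le e^*\}$ is determined before coin $e$. So (7) gives $\mathbb E[\sum_{e\le e^*}H_e]\le132\kappa v$. Moreover,
$$F(o^{\rm end})\ge v-\sum_{e\le e^*}H_e-D-v\mathbf 1\{Y>\kappa v\}.$$
When $Y\le\kappa v$, this follows by summing (3). Otherwise its right side is nonpositive. Taking expectations and using $133\kappa=\frac14$ gives the first alternative.

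**Case 2** ($\mathbb P(Y>\kappa v)>\kappa$): In the refined filtration, $M$ is the final value of a martingale with two kinds of increments. Revealing the plays and rewards of step $\ell$ contributes $\sum_i(\mathbb E[Z_{\ell i}\mid\mathcal G_\ell]-\bar Z_{\ell i})$. Revealing coin $e=(\ell,i)$ contributes $X_e=Z_{\ell i}-\mathbb E[Z_{\ell i}\mid\mathcal G_\ell]$.

Suppose the marked outcome occurs, and say it is "raise"; the other case is symmetric. Using $w_i\ge128\delta$ and (1),
$$|X_e|=\big|c_iw_i-\delta c_i(\alpha_i-1)-\delta d_i(\beta_i-1)\big|\ge|c_i|(w_i-64\delta)\ge\frac{\mu_iw_i}{12}.$$
Thus $|X_e|\ge Y_e/12$ for every $e$.

An arm has width zero after it is raised or lowered, so at most $n$ of the $Y_e$ are nonzero. By the Cauchy–Schwarz inequality, $(\sum_eX_e^2)^{1/2}\ge Y/(12\sqrt n)$. The square function of the martingale therefore exceeds $\kappa v/(12\sqrt n)$ with probability greater than $\kappa$. Burkholder's inequality (Lemma 10 in Appendix A) gives the second alternative. ∎

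**Corollary 2.** *The outputs of two independent runs of Shrink satisfy*
$$\mathbb E\big[\max\{F(z^1),F(z^2)\}\big]\ge(\tfrac12+4\gamma)v-2\,\mathrm{err}.$$

*Proof.* Under the first alternative of Lemma 6, (6) already gives $\mathbb E[F(z^1)]\ge\frac34v-2\,\mathrm{err}$.

Under the second, let $M^1$ and $M^2$ be the final martingale values of the two runs. They are independent with mean zero, so Jensen's inequality gives
$$\mathbb E[\max(M^1,M^2)]\ge\mathbb E[\max(M^1,0)]=\tfrac12\mathbb E|M|.$$
By (6), the expected maximum is at least $\frac v2+\frac{\kappa^2v}{144\sqrt n}-2\,\mathrm{err}$. Finally, $\kappa^2/144>2^{-26}$. ∎

We can now prove the two upper bounds.

**Theorem 1.** *For the problem of Section 2 with $T\ge2$, MGL satisfies $R(T)=\mathcal O(n\sqrt T\log^2T)$.*

*Proof.* If $T<n^2$, then $R(T)\le T\le n\sqrt T$. Otherwise $J$ and $L$ are $\mathcal O(\log T)$, and $2^J=\Theta(\sqrt T/\log T)$. Apply Corollary 1 with $\nu=1$. Exploration contributes $\mathcal O(nJ^2L2^J)$, and exploitation contributes at most $T\cdot\mathrm{err}=6nJ2^{-J}T$. Both terms are $\mathcal O(n\sqrt T\log^2T)$. ∎

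**Theorem 2.** *For the problem of Section 2 and every $T\ge1$, MGL2 satisfies*
$$\sum_{t=1}^T\mathbb E[f(S_t)]\ge\Big(\frac12+\frac{2^{-28}}{\sqrt n}\Big)vT-\mathcal O(n^{5/2}\log^4n).$$
*In particular, $R(T)\le Cn^{5/2}\log^4n$ for an absolute constant $C$.*

*Proof.* View the algorithm as running forever and count only its first $T$ rounds. We bound its expected shortfall against $(\frac12+2\gamma)v$ per round. The shortfall in any round is at most $v$.

A uniformly random set has expected value $\pi\in[v/4,v]$ (Feige et al., 2011, Theorem 2.1). The time $\tau$ is a sum of $h$ independent geometric variables with success probability $\pi$. Hence $\mathbb E[\tau]=h/\pi$ and $\operatorname{Var}(\tau)\le h/\pi^2$. Stage 1 thus costs at most $v\,\mathbb E[\tau]\le4h=\mathcal O(\sqrt n)$.

By Chebyshev's inequality, $|\tau-h/\pi|\le h/(2\pi)$ except with probability at most $4/h\le\gamma$. The exceptional event costs at most $\gamma vT$. Outside it, $v\le\nu\le16v$. Condition on such an outcome of Stage 1, which fixes the remaining schedule.

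The choice of $J$ gives $2^J=\mathcal O(n^{3/2}\log n)$, and $J$ and $L$ are $\mathcal O(\log n)$. By Corollary 1, Stage 2 costs at most
$$\mathcal O(nJ^2L2^J)+4\gamma vN=\mathcal O(nJ^2L2^J+\gamma4^JL)=\mathcal O(n^{5/2}\log^4n).$$
Let $m'=\lceil32/(\gamma^2\nu)\rceil$. Stage 3 costs at most $2m'v=\mathcal O(n)$.

A reward in $[0,1]$ with mean at most $v$ has variance at most $v$. The loss from selecting the wrong point in Stage 3 is at most the absolute difference of the two estimation errors. Its expectation is therefore at most $\sqrt{2v/m'}\le\gamma v$. Also, $2\,\mathrm{err}\le192nJ2^{-J}v\le\gamma v$. Corollary 2 now gives $\mathbb E[F(z)]\ge(\frac12+2\gamma)v$, so Stage 4 has nonpositive expected shortfall.

The total shortfall is at most $\gamma vT+\mathcal O(n^{5/2}\log^4n)$, which proves the claim. ∎

**Remark 1.** The advantage over $\frac12$ vanishes as $n$ grows, so Theorem 2 is consistent with the hardness result of Feige et al. (2011). The proof uses the model's assumption that rewards lie in $[0,1]$, which makes the variance small when $v$ is small.

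## 5 Lower Bound

We combine two functions. The first prevents the agent from earning much more than half of its optimum. The second has a small weight and pays about a quarter of its optimum until the agent learns a hidden sign vector. Auxiliary notation in this section is local.

Let $k=\lfloor n/4\rfloor$. Assume $n$ is large enough that $k\ge16$ and $\epsilon_0:=\sqrt{640\log k/k}\le1$. Set
$$\Gamma=2^{-15}k^2,\qquad\sigma=\min\Big\{\frac15,\frac{\Gamma}{\epsilon_0^2T}\Big\},\qquad\epsilon=\min\Big\{1,\sqrt{\frac{\Gamma}{\sigma T}}\Big\},\qquad\eta=\frac\epsilon8.$$
Then $\epsilon\ge\epsilon_0$, $\sigma T\le k^3$ and $\sigma T\epsilon^2\le\Gamma$.

Form $2k$ disjoint pairs of arms. Any leftover arms have no effect on the reward. A sign vector $\xi\in\{\pm1\}^k$ assigns one arm of each of the first $k$ pairs to a set $P$, and the other to $Q$. A sign vector $\omega\in\{\pm1\}^k$ splits the other $k$ pairs into $U$ and $W$ in the same way.

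For a set $S$, write $z_P=|S\cap P|/k$, and define $z_Q,z_U,z_W$ likewise. Put $z=z_P+z_Q$ and $\Delta=z_P-z_Q$, and define
$$g_0=z-\frac{z^2}2,\qquad g_1=g_0+\frac12\max(|\Delta|-\eta,0)^2,\qquad g_2=z_U(1-z_W).$$
Note that $g_0$ does not depend on the signs. Rewards are Bernoulli with mean
$$f_{\xi,\omega}=\sigma\Big(g_1+\epsilon g_2+\frac\epsilon8\Big).$$

**Lemma 7.** *The function $f=f_{\xi,\omega}$ is submodular, with values in $(0,\frac12]$. For every $S$,*
$$\frac v2-f(S)\ge\sigma\Big[\frac14\mathbf 1\{g_0<\tfrac14\}-\frac12\mathbf 1\{|\Delta|>\eta\}+\epsilon\Big(\frac38-g_2\Big)\Big].\tag{8}$$

*Proof.* Let $\psi(\Delta)=\frac12\max(|\Delta|-\eta,0)^2$, whose derivative is 1-Lipschitz. The partial derivatives of $g_1$ in $z_P$ and $z_Q$ are $1-z\pm\psi'(\Delta)$. They are therefore nonincreasing in both variables. The partial derivatives of $g_2$ are $1-z_W$ and $-z_U$, which are also nonincreasing. The marginal gain of an arm is an integral of one of these derivatives over an interval of length $1/k$, so $f$ is submodular.

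The range follows from $0\le g_0\le\frac12$, $0\le\psi\le\frac12$ and $0\le g_2\le1$. Finally,
$$v\ge f(P\cup U)\ge\sigma\big(1-\eta+\tfrac98\epsilon\big)=\sigma(1+\epsilon).$$
Hence $\frac v2-f(S)\ge\sigma[\frac12-g_1+\epsilon(\frac38-g_2)]$, which implies (8). ∎

Fix any algorithm. Draw $\xi$ and $\omega$ independently and uniformly. Let $S$ be the set played in an independent, uniformly random round of $\{1,\dots,T\}$, and put $q=\mathbb P(g_0(S)<\frac14)$.

**Lemma 8.** *We have $\mathbb P(|\Delta(S)|>\eta)\le2k^{-2}$. If $q\le3\epsilon$, then $\mathbb E[g_2(S)]\le\frac5{16}$.*

*Proof.* Let $f^0$ be obtained from $f$ by replacing $g_1$ with $g_0$. The sets $S_t^0$ played against $f^0$ are independent of $\xi$. For a fixed set, $\Delta$ is an average of $k$ independent mean-zero variables in $[-1,1]$. Hoeffding's inequality therefore gives
$$\mathbb P(|\Delta(S_t^0)|>\eta)\le2e^{-k\eta^2/2}\le2k^{-5}.$$
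Couple the runs against $f$ and $f^0$ by giving them the same internal randomness and generating their rewards from the same uniform variables. They diverge with probability at most
$$\sum_t\mathbb E|f(S_t^0)-f^0(S_t^0)|\le\sigma Tk^{-5}\le k^{-2}.$$
This proves the first claim.

For the second claim, we use Assouad's method. Let $f'$ be obtained from $f$ by flipping $\omega_j$. Then $|f-f'|\le2\sigma\epsilon/k$ and $\sigma(g_0+\epsilon/8)\le f'\le\frac12$. The Kullback–Leibler divergence between the two Bernoulli rewards is at most
$$\frac{(f-f')^2}{f'(1-f')}\le\frac{\sigma}{k^2}\Big(32\epsilon^2+64\epsilon\,\mathbf 1\{g_0<\tfrac14\}\Big).$$
By the chain rule, the divergence between the laws of the two histories, averaged over $\xi$ and $\omega$, is at most
$$\frac{\sigma T}{k^2}(32\epsilon^2+64\epsilon q)\le\frac{224\,\Gamma}{k^2}\le2^{-7}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac1{16}$. Consequently,
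$$\mathbb E[\omega_j\varphi]\le\tfrac1{16}\tag{9}$$
for every $\varphi\in[-1,1]$ that is a function of $S$ and of the signs other than $\omega_j$.

Write $u=z_U-z_W=\frac1k\sum_j\omega_j\chi_j(S)$, where $\chi_j\in\{-1,0,1\}$ is the difference of the membership indicators of the two arms in the corresponding pair. Applying (9) with $\varphi=\chi_j$ gives $\mathbb E[u]\le\frac1{16}$. Applying it with $\varphi=\chi_j(u-\omega_j\chi_j/k)$ gives $\mathbb E[u^2]\le\frac1{16}+\frac1k$. The arithmetic–geometric mean inequality gives $g_2\le(1+u)^2/4$. Hence
$$\mathbb E[g_2]\le\frac14\Big(1+\frac3{16}+\frac1k\Big)\le\frac5{16}.\qquad∎$$

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $T\ge1$ and every algorithm, some instance of the problem of Section 2 has*
$$R(T)\ge c\,\min\Big\{T,\ n\sqrt T,\ \frac{n^{5/2}}{\sqrt{\log n}}\Big\}.$$

*Proof.* By Lemmas 7 and 8, the regret averaged over $\xi$ and $\omega$ is at least
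$$\sigma T\Big[\frac q4+\epsilon\Big(\frac38-\mathbb E[g_2]\Big)-k^{-2}\Big].$$
If $q>3\epsilon$, the bracket is at least $\epsilon/8-k^{-2}$, because $g_2\le1$. If $q\le3\epsilon$, it is at least $\epsilon/16-k^{-2}$, by Lemma 8. Since $k^{-2}\le\epsilon_0/32$, some choice of signs has $R(T)\ge\sigma T\epsilon/32$. Finally,
$$\sigma T\epsilon=\min\{\sigma T,\sqrt{\Gamma\sigma T}\}\ge\min\Big\{\frac T5,\ \sqrt{\frac{\Gamma T}5},\ \frac\Gamma{\epsilon_0}\Big\},$$
which has the stated order. ∎

**Corollary 3.** *For $n\ge n_0$ and all $T\ge1$, the minimax expected $\frac12$-regret equals $\min\{T,\ n\sqrt T,\ n^{5/2}\}$ up to factors polylogarithmic in $n$.*

*Proof.* Use the trivial bound $R(T)\le T$ when $T\le n^2$. Use Theorem 1 when $n^2<T\le n^3$, where $\log T\le3\log n$. Use Theorem 2 when $T>n^3$. Theorem 3 gives the lower bound. ∎

## 6 Conclusion

Up to logarithmic factors, the minimax $\frac12$-regret for stochastic unconstrained submodular bandits grows linearly until $T\approx n^2$, grows as $n\sqrt T$ until $T\approx n^3$, and then stays at $n^{5/2}$. Algorithms with linear storage and linear time per round attain these rates.

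The constants are large and have not been optimized, and we make no claim about practical performance. The exact logarithmic factors remain open. Our potential argument also requires a fixed mean reward function, so it does not settle the adversarial bandit problem.

## References

- Badanidiyuru, A. and Vondrák, J. (2014). Fast algorithms for maximizing submodular functions. *SODA*.
- Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. (2015). A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing*, 44(5).
- Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability*, 1(1).
- Chen, L., Feldman, M., and Karbasi, A. (2019). Unconstrained submodular maximization with constant adaptive complexity. *STOC*. arXiv:1811.06603.
- Ene, A., Nguyen, H. L., and Vladu, A. (2018). A parallel double greedy algorithm for submodular maximization. arXiv:1812.01591.
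- Feige, U., Mirrokni, V. S., and Vondrák, J. (2011). Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4).
- Fourati, F., Aggarwal, V., Quinn, C. J., and Alouini, M.-S. (2023). Randomized greedy learning for non-monotone stochastic submodular maximization under full-bandit feedback. *AISTATS*. arXiv:2302.01324.
- Harvey, N., Liaw, C., and Soma, T. (2020). Improved algorithms for online submodular maximization via first-order regret bounds. *NeurIPS*.
- Li, W., Liu, P., and Vondrák, J. (2020). A polynomial lower bound on adaptive complexity of submodular maximization. *STOC*. arXiv:2002.09130.
- Niazadeh, R., Golrezaei, N., Wang, J., Susan, F., and Badanidiyuru, A. (2021). Online learning via offline greedy algorithms: Applications in market design and optimization. *EC*.
- Nikolaou, I. and Terzi, E. (2026). Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.
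- Roughgarden, T. and Wang, J. R. (2018). An optimal learning algorithm for online unconstrained submodular maximization. *COLT*.
- Tajdini, A., Jain, L., and Jamieson, K. (2024). Nearly minimax optimal submodular maximization with bandit feedback. *NeurIPS*. arXiv:2310.18465.
- Zhou, J., Gaillard, P., Rahier, T., and Arbel, J. (2025). Logarithmic regret for unconstrained submodular maximization stochastic bandit. *ALT*. arXiv:2410.08578.

## Appendix A: Additional Lemmas and Proofs

### A.1 Two Classical Inequalities

**Lemma 9 (Bernstein's inequality).** *Let $X_1,\dots,X_m$ be i.i.d., with variance at most $V$ and $|X_1-\mathbb EX_1|\le b$. For every $\theta>0$, their average $\bar X$ satisfies*
$$\mathbb P(|\bar X-\mathbb EX_1|>\theta)\le2\exp\Big(-\frac{m\theta^2}{2V+2b\theta/3}\Big).$$

**Lemma 10 (Burkholder, 1973, Theorem 3.1).** *Let $X_1,\dots,X_m$ be a real martingale difference sequence. For every $u>0$,*
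$$u\,\mathbb P\Big(\Big(\sum_eX_e^2\Big)^{1/2}>u\Big)\le3\,\mathbb E\Big|\sum_eX_e\Big|.$$

### A.2 Probability of the Clean Event

*Proof of Lemma 3.* Condition on $\mathcal F_{\ell-1}$, and suppose $\ell$ is the $k$-th step of its phase. An active arm $i$ has been trimmed $k$ times in this phase. Hence $k\delta\le z_i\le1-k\delta$ for both endpoints $z\in\{x,y\}$ of the trimmed box.

Let $S\sim z$ have reward $r$, and put $X=r\,\phi_i(S,z)$. Conditioning on whether $i\in S$ shows that $\mathbb E[X]=\partial_iF(z)$. Also, $|X|\le1/(k\delta)$. Since $\mathbb E[r^2\mid S]\le f(S)\le\nu$,
$$\mathbb E[X^2]\le\frac{\nu}{z_i(1-z_i)}\le\frac{2\nu}{k\delta}.$$
The average of $m\ge5\nu L/(k\delta\theta^2)$ independent copies thus has variance at most $\theta^2$.

Apply Lemma 9 with $V=2\nu/(k\delta)$ and $b=2/(k\delta)$. Since $\theta\le\nu/32$, the error exceeds $\theta$ with probability at most
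$$2\exp\Big(-\frac{mk\delta\theta^2}{5\nu}\Big)\le2e^{-L}=\rho.$$
There are at most $2nK$ estimates, so $\mathbb P(\bar{\mathcal E})\le2nK\rho=2/K$. Therefore $v\,\mathbb P(\bar{\mathcal E})\le2\nu/K=64\lambda$. ∎
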